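\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pc}{P^{\mathrm{cont}}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diver}{div}

\title{\textbf{Breakdown of Euclidean Distance-based Flow Matching\\ under Distant Contamination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching with the unsquared Euclidean loss moves samples along a conditional geometric median. Heilmann and Ochs proved that, for a clean target in the unit ball, this method suppresses a single contaminating point that lies far enough away. We show that for general contamination in $\R^n$ no distance independent of $n$ is far enough. For every proportion $\epsilon$ and every distance $R$, we construct a contaminated target for which nearly all generated samples end at distance at least $R$. Standard Flow Matching sends only the proportion $\epsilon$ there. We then show that, for polynomially small $\epsilon$, the critical distance has exponent $1/4$. At distance $n^{1/4-\delta}$, contamination of mass $n^{-K}$ can attract a proportion $n^{-o(1)}$ of the samples, however large $K$ is. At distance $n^{1/4}$ or more, it attracts at most $n^{2-K}$. In particular, the Wasserstein error of the method can grow like $n^{1/4-o(1)}$ on targets for which the error of standard Flow Matching tends to zero.
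\end{abstract}

\section{Introduction}
Flow Matching (FM) \citep{lipman,liu,albergo} generates samples by integrating a vector field that is fitted by regression. With the squared loss, the optimal field reproduces the observed distribution. If this distribution is a mixture $(1-\epsilon)P+\epsilon Q$ of a clean target $P$ and a contamination $Q$, then a proportion $\epsilon$ of the output is contaminated.

\citet{ho} proposed to remove the square, which turns the optimal field into a conditional geometric median. They call the method $L_{2,1}$ Flow Matching. Their main result (Theorem 4.3) considers $P$ in the unit ball and $Q=\delta_{Ru}$ for a unit vector $u$. For all sufficiently large $R$, the generated law is closer to $P$ in Wasserstein distance than the observed law is. They leave guarantees for other contamination open. The natural hope is that distance from the clean data is all that matters, since a static geometric median tolerates any proportion $\epsilon<1/2$ of outliers with a bound that does not involve the dimension.

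We show that this hope fails. The generated trajectories do not follow the interpolation on which the field was trained. They can therefore be led into regions where every clean sample is implausible and the contamination holds the posterior majority. We construct targets for which an arbitrarily small amount of arbitrarily distant contamination attracts nearly the entire output. In this sense the generator has breakdown point zero when the dimension is unrestricted.

Our contributions are this construction, an iterated version that works at all distances up to $n^{1/4-\delta}$ and for every polynomially small $\epsilon$, and an upper bound showing that the exponent $1/4$ is optimal in that regime.

\subsection{Related Work}
The closest work is \citet{ho}, from which we take the model and the idea of stopping a trajectory when the posterior contamination probability reaches a threshold. Other robust objectives for diffusion and flow models are proposed by \citet{khrapov}, \citet{lidong} and \citet{kurucu}. We are not aware of an earlier lower bound for the median flow under distant contamination. \citet{zhou} obtains diverging Wasserstein errors from inexact fields and numerical integration. Our examples use the exact optimal field and exact integration.

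For the static geometric median, the breakdown point and dimension-free stability bounds are classical \citep{lopuhaa,minsker}. Its known bias of order $\epsilon\sqrt n$ for Gaussian data \citep{lai} is only $\epsilon$ times the radius of the data, so it does not explain the effect studied here.

Our construction uses three known ingredients. These are the representation of the median as a reweighted mean \citep{weiszfeld}, the fact that a Gaussian shift in an unknown direction is undetectable below length $n^{1/4}$ \citep{ingstersuslina}, and the sharp detection threshold of sparse signals \citep{ingster,donohojin}. Our sparse signal has the form of a message in a sparse superposition code \citep{josephbarron}.

\section{Technical Background}
We use the source $\mathcal N(0,I_n)$, the linear interpolation $X_t=(1-t)X_0+tX_1$ and independent endpoints. The target follows the contamination model of \citet{huber},
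\[
\Pc=(1-\epsilon)P+\epsilon Q,\qquad 0<\epsilon<1/2 .
\]

\subsection{The geometric median flow}
The $L_{2,1}$ objective is $\int_0^1\E\|v_t(X_t)-(X_1-X_0)\|\,dt$. As in \citet{ho}, we work with its pointwise minimizer $v_t(x)=(m-x)/(1-t)$. Here $m$ minimizes $\int\|y-m\|\,\pi(dy)$, where $\pi$ is the posterior of $X_1$ given $X_t=x$. Let $Z_t$ solve $\dot Z_t=v_t(Z_t)$ with $Z_0\sim\mathcal N(0,I_n)$, and write $\rho_t=\Law(Z_t)$.

In the variables $z=t/(1-t)$ and $Y_z=(1+z)Z_t$, the flow becomes
\begin{equation}\label{eq:flow}
\frac{dY_z}{dz}=m(z,Y_z),\qquad
\pi(dy)\propto l(y)\,\Pc(dy),\qquad
l(y)=\exp\Big(z\langle Y,y\rangle-\frac{z^2}{2}\|y\|^2\Big).
\end{equation}

\subsection{Discussion of mathematical details}
Proofs are collected in Appendix~\ref{app}. We need two general facts. The first is a directional form of the usual stability bound for the median \citep[cf.][]{minsker}.

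\begin{restatable}{lemma}{LemQuantile}\label{lem:quantile}
Let $m$ be a geometric median of $\pi$, let $e$ be a unit vector and let $\delta\le 1/2$. If $\langle y,e\rangle\le t$ and $\|y-m\|\le D$ on a set of $\pi$-measure at least $1-\delta$, then $\langle m,e\rangle\le t+2\delta D$.
\end{restatable}

The second fact shows that all flows in this paper are well defined and do not contract volume.

\begin{restatable}{lemma}{LemFlow}\label{lem:flow}
If $\Pc$ has compact support and is not concentrated on a line, then \eqref{eq:flow} has a unique global solution $Y_z(x)$ for every initial point $x$. Moreover, $\int\varphi(Y_z(x))\,dx\le\int\varphi(y)\,dy$ for all $z\ge0$ and all Borel functions $\varphi\ge0$.
\end{restatable}

\section{Breakdown analysis}
For $R\ge2$ we call $(P,Q)$ \emph{$R$-separated} if $P$ is supported in the closed unit ball, $Q$ is supported in $\{R\le\|b\|\le 2R\}$, and the two supports do not lie on a common line. Without contamination the median stays in the unit ball, so $\limsup_{t\nearrow1}\|Z_t\|\le1$. Any sample that ends far away is therefore due to $Q$.

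\subsection{Lower bounds for distant contamination}
We first fix the proportion and the distance of the contamination.

\begin{restatable}{theorem}{ThmBreakdown}\label{thm:breakdown}
Let $0<\epsilon<1/2$, $R\ge2$ and $0<\eta<1$. In every sufficiently large dimension there is an $R$-separated pair $(P,Q)$ with
\[
\PP\Big(\liminf_{t\nearrow1}\|Z_t\|\ge R\Big)\ge1-\eta .
\]
\end{restatable}

Our main result lets the distance grow and the proportion shrink polynomially with the dimension.

\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
Let $K,\delta>0$. For all sufficiently large $n$ and all $2\le R\le n^{1/4-\delta}$ there is an $R$-separated pair $(P,Q)$ in $\R^n$ such that, for every $\epsilon\in[n^{-K},1/2)$,
\[
\PP\Big(\liminf_{t\nearrow1}\|Z_t\|\ge R\Big)\ge n^{-\delta}.
\]
\end{restatable}

Both theorems give Wasserstein bounds. Let $p$ denote the displayed probability. Testing against the $1$-Lipschitz function $(\|y\|-1)_+$ and using Fatou's lemma, we obtain
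\begin{equation}\label{eq:W1}
\liminf_{t\nearrow1}W_1(\rho_t,P)\ge p\,(R-1),
\qquad\text{whereas}\qquad W_1(\Pc,P)\le3\epsilon R .
\end{equation}
The last quantity is the error of standard FM.

\subsection{Construction of the targets}\label{sec:construction}
Call $T>e$ \emph{admissible} if $e^{T^2}$ is an integer, and put
\[
L=\log T,\quad M=e^{99T^2},\quad N=e^{100T^2},\quad
\kappa=\frac LT,\quad B=\frac{L^3}{T},\quad a=T^{-1/2},\quad
\lambda_j=\frac{L^{-2(j-1)}}{M}.
\]
We split $\R^n$ orthogonally into $J$ \emph{levels} and a last block $\R^d$. Level $j$ consists of one coordinate, with unit vector $o_j$, and a copy of $\R^{M\times N}$. Let $S_j$ be a random matrix in this copy whose rows are independent, uniformly chosen standard basis vectors. Let $G_r$ have the law $\mathcal N(0,r^2I_d/d)$ on the last block, conditioned on $0.9r\le\|G_r\|\le1.1r$. All these variables are independent. With $V_j=\sum_{i<j}\lambda_iS_i$, define the \emph{anchors} and \emph{clouds}
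\[
A_j=\Law(V_j+G_{1/n}),\qquad C_j=\Law(V_j+\kappa\lambda_jo_j+G_{1/2}),\qquad 1\le j\le J,
\]
and set
\[
P\propto\sum_{j=1}^Ja^{j-1}\big(C_j+B\lambda_jA_j\big),\qquad
Q=C_{J+1}=\Law(V_{J+1}+G_{3R/2}).
\]
The part of any sample outside the last block has norm at most $0.1$, so the pair is $R$-separated.

We describe the mechanism informally, in the local time $\tau_j=z\lambda_j$ and relative to the weight $a^{j-1}$. The cloud $C_j$ is heavy but diffuse, and it pulls on the median with a force of only about $\kappa\lambda_j$. The anchor $A_j$ is light but almost a point, and it resists forces up to $B\lambda_j=L^2\kappa\lambda_j$. The trajectory therefore stays with the anchor, and by $\tau_j=T/100$ the cloud has lost its posterior weight. The later components differ from the anchor by the sparse signal $S_j$. This signal is undetectable until $\tau_j\approx T$, when its posterior mean abruptly reaches length one. Their force $a\lambda_j$ then exceeds $B\lambda_j$, and they take over.

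Each level thus hands the trajectory to components that are lighter by a factor $\sqrt T$, while $z$ grows only by a factor $\log^2T$. The last level hands it to $Q$. This works as long as the last block has not yet revealed $Q$, that is, while $zR\ll n^{1/4}$. The precise statement is the following.

\begin{restatable}{proposition}{PropMain}\label{prop:main}
Let $0<\eta<1$. For every sufficiently large admissible $T$ there is an $n_0$ with the following property. If $n\ge n_0$, $J\ge1$ and $R\ge2$ satisfy
\[
RL^{2J}\le n^{1/4}/\log^3n\qquad\text{and}\qquad RT^{-J/2}\le\epsilon<1/2,
\]
then the pair of Section~\ref{sec:construction} satisfies $\PP(\liminf_{t\nearrow1}\|Z_t\|\ge R)\ge(1-\eta)^{J+1}$.
\end{restatable}

\subsection{The critical distance}
No construction can carry Theorem~\ref{thm:lower} past the distance $n^{1/4}$.

\begin{restatable}{theorem}{ThmUpper}\label{thm:upper}
Let $K>0$ and let $n$ be sufficiently large in terms of $K$. Let $P$ be supported in the unit ball, let $Q$ be compactly supported in $\{\|b\|\ge n^{1/4}\}$, and assume that $\Pc$ is not concentrated on a line. If $\epsilon\ge n^{-K}$, then
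\[
\PP\Big(\limsup_{t\nearrow1}\|Z_t\|>2\Big)\le n^2\epsilon .
\]
\end{restatable}

Let $\mathcal E_n(R,\epsilon)$ be the supremum of this probability over all $R$-separated pairs in $\R^n$.

\begin{restatable}{corollary}{CorSharp}\label{cor:sharp}
Let $K>2$ and $\alpha>0$. As $n\to\infty$,
\[
\mathcal E_n(n^\alpha,n^{-K})=n^{-o(1)}\quad\text{if }\alpha<1/4,\qquad
\mathcal E_n(n^\alpha,n^{-K})\le n^{2-K}\quad\text{if }\alpha\ge1/4 .
\]
Moreover, for large $n$, all $R\ge2$, all $R$-separated pairs and all $\epsilon\ge n^{-K}$,
\[
\limsup_{t\nearrow1}W_1(\rho_t,P)\le3n^{1/4}+4n^2\,W_1(\Pc,P).
\]
For no $\beta<1/4$ and $k>0$ does this hold, for every $K$, with right-hand side $n^\beta+n^kW_1(\Pc,P)$.
\end{restatable}

\subsection{Discussion and Limitations}
Our results are consistent with Theorem 4.3 of \citet{ho}, where $Q$ is a point and $R\to\infty$ in a fixed dimension. They show that an extension to arbitrary $Q$ requires a distance that grows with $n$, and that this distance is at least $n^{1/4-o(1)}$ when $\epsilon$ is polynomially small.

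The examples are worst cases for the population field. The clean target is designed for the purpose and the required dimensions are enormous, so we make no claim about trained networks or image data. Two quantitative questions remain open. At polynomial distances we prove breakdown with probability $n^{-o(1)}$, and we do not know whether $1-o(1)$ is possible. Also, Theorem~\ref{thm:upper} is informative only for $\epsilon<n^{-2}$, so we do not determine the critical distance for constant $\epsilon$.

\section{Conclusion}
The dimension-free robustness of the geometric median does not pass to the flow that it generates. Contamination that is both rare and distant can attract nearly all samples of $L_{2,1}$ Flow Matching. Its mass can be amplified by an arbitrary power of the dimension at distances up to $n^{1/4-\delta}$, and only by a fixed power from $n^{1/4}$ on. Guarantees at shorter distances therefore need structural assumptions on the clean target or on the contamination.

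\appendix
\section{Proofs}\label{app}
Each statement is repeated before its proof. Two auxiliary lemmas, \ref{lem:row} and \ref{lem:release}, follow at the end. The letters $c,C$ without index denote positive absolute constants, $\phi$ is the standard Gaussian density, and matrices carry the Euclidean norm.

\LemQuantile*
\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Suppose that $h=\langle m,e\rangle-t>0$. The right derivative of $s\mapsto\|y-m+se\|$ at $0$ is at most $-h/D$ on the given set and at most $1$ elsewhere. Minimality of $m$ gives $0\le-h/(2D)+\delta$.
\end{proof}

\LemFlow*
\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The median is unique because $\pi$ is not concentrated on a line \citep{milasevic}. For $0<\eta\le1$ let $m^\eta$ minimize $\int s\,d\pi$, where $s=(\eta^2+\|y-m\|^2)^{1/2}$. It lies in the convex hull of the support. With $w=(y-m)/s$, the Hessian is $\Sigma=\int(I-ww^\top)s^{-1}d\pi$, and for unit vectors $e$,
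\[
e^\top\Sigma e\ge\int\operatorname{dist}(y,m+\R e)^2s^{-3}\,\pi(dy).
\]
By compactness this has a positive lower bound, uniformly in $e$, $\eta$ and bounded $(z,Y)$. Differentiating $\int w\,d\pi=0$ shows that $m^\eta$ is smooth, with first derivatives locally bounded uniformly in $\eta$, and that
\[
\Sigma\,D_Ym^\eta=z\int w\,y^\top d\pi=z\int s\,ww^\top d\pi\succeq0 .
\]
Hence $\diver m^\eta\ge0$, and the flow of $m^\eta$ satisfies the integral inequality by Liouville's formula. By uniqueness of the median and equicontinuity, $m^\eta\to m$ locally uniformly as $\eta\to0$. Thus $m$ is bounded and locally Lipschitz, and the flows converge. Fatou's lemma gives the inequality for continuous $\varphi\ge0$, which implies it for Borel $\varphi\ge0$.
\end{proof}

\ThmBreakdown*
\begin{proof}[Proof of Theorem~\ref{thm:breakdown}]
Apply Proposition~\ref{prop:main} with $\eta/2$, $J=1$ and $T\ge(R/\epsilon)^2$.
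\end{proof}

\ThmLower*
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:main} with $\eta=1/2$ and with $T$ so large that $4(K+1)\log L/\log T\le\delta/2$. Take $J=\lceil2(K+1)\log n/\log T\rceil$. Then $RT^{-J/2}\le n^{-K}$ and $2^{J+1}\le L^{2J}\le L^2n^{\delta/2}$. For large $n$ both hypotheses hold and $2^{-J-1}\ge n^{-\delta}$.
\end{proof}

\PropMain*
\begin{proof}[Proof of Proposition~\ref{prop:main}]
We fix a large $T$ and let $n\to\infty$. All $o(1)$ terms refer to this limit and are uniform in the remaining parameters. The hypothesis gives $J\le\log n$, hence $d\ge n/2$, and
\[
\Delta:=\frac{R^2}{\lambda_J^2\sqrt n}\le\frac{M^2}{\log^6n},\qquad
z_0:=\frac{2\log n}{\lambda_J}\le n^{1/4}.
\]
The target is proportional to $\sum_{j\le J}a^{j-1}(C_j+B\lambda_jA_j)+\epsilon'C_{J+1}$ with $\epsilon'\ge\epsilon\ge Ra^J$.

Write $Y=(\xi_1,H_1,\dots,\xi_J,H_J,Y^\circ)$, with scalars $\xi_j$ and matrices $H_j$, and let $m^\circ$ be the last block of $m$. With $\tau_j=z\lambda_j$, put
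\[
E_j=e^{\kappa\tau_j\xi_j-\kappa^2\tau_j^2/2},\qquad
F_j=\prod_{b=1}^M\frac1N\sum_{i=1}^Ne^{\tau_j(H_j)_{bi}-\tau_j^2/2},\qquad
F_{<j}=\prod_{i<j}F_i,\qquad \Lambda_r=\E\,l(G_r),
\]
and $E_{J+1}=1$. Then $\int l\,dA_j=F_{<j}\Lambda_r$ and $\int l\,dC_j=F_{<j}E_j\Lambda_r$, where $r$ is the radius used in the component.

For a component $\nu$, let $W(\nu)$ be its coefficient times $\int l(y)\|y-m\|^{-1}\nu(dy)$. This is finite because the last block has a bounded density. Let $\omega(\nu)$ be these weights normalized to sum to one, and let
\[
\theta_j=1-\sum_{i\le j}\big(\omega(A_i)+\omega(C_i)\big)
\]
be the share of the components that contain $S_j$. The first-order condition says that $m$ is the mean of the posterior reweighted by $\|y-m\|^{-1}$. Therefore
\begin{equation}\label{eq:level}
\frac{d\xi_j}{d\tau_j}=\kappa\,\omega(C_j),\qquad \frac{dH_j}{d\tau_j}=\theta_jw_j,
\end{equation}
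where each row of the matrix $w_j$ is a probability vector. By Lemma~\ref{lem:row}, we may apply Lemma~\ref{lem:release} to every $H_j$.

\medskip\noindent\emph{Step 1: the invariant.}
Assume that the initial point satisfies, for all $j\le J$,
\[
H_j(0)\in\mathcal G_T,\qquad|\xi_j(0)|+2\le\sqrt{\log L},\qquad\big|\|Y^\circ_0\|-\sqrt d\big|\le\log n,
\]
where $\mathcal G_T$ is the set from Lemma~\ref{lem:release}. By independence this has probability at least $(1-\eta)^{J+1}$. Let $S_j^*$ be the $0$--$1$ matrix marking the row maxima of $H_j(0)$. We call $H_j$ \emph{locked} if its marked entries exceed $0.8\tau_j$ and all other entries are below $0.1\tau_j$.

Put $D_r=1+z^2r^2/d$. We use the index $*$ for $r=r_*=3R/2$ and set $U=Y^\circ/\sqrt{D_*}$. We claim that for all $z$ and $j$,
\begin{equation}\label{eq:inv}
F_j>\frac1L,\qquad \xi_j<\xi_j(0)+2+\frac{\kappa\tau_j}4,\qquad
H_j\text{ is locked if }\tau_j\ge LT,\qquad\big|\|U\|-\sqrt d\big|<\log^2n .
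\end{equation}
The last condition proves the proposition, since $\|Z_t\|\ge\|U\|\sqrt{D_*}/(1+z)$ then has lower limit at least $(1-o(1))r_*\ge R$.

The set of times at which \eqref{eq:inv} fails is closed and does not contain $0$. Suppose that it has a first element $\bar z$. In Steps 2--4 we take $z<\bar z$ and prove
\begin{equation}\label{eq:vel}
\omega(C_j)\le\frac14\quad\text{if }\tau_j\ge\frac TL,\qquad\qquad
1-\theta_j\le\frac{T^{-1/4}}{F_j}+e^{-L^2T^2/8}\quad\text{if }\tau_j\ge T .
\end{equation}
We record some consequences of \eqref{eq:inv}. We have $\log E_j\le\kappa\tau_j\sqrt{\log L}-\kappa^2\tau_j^2/4$, and $\xi_j$ is nondecreasing. Hence
\begin{equation}\label{eq:E}
E_j\le L,\qquad E_j\le1/T\ \text{ if }\tau_j\ge T/100,\qquad E_j\ge1/L\ \text{ if }\tau_j\le T/L .
\end{equation}
Call level $j$ \emph{complete} if $\tau_j\ge LT$. Then $F_j\ge(e^{0.3\tau_j^2}/N)^M\ge e^{\tau_j^2/4}$. Moreover, in each row the unmarked entries have total probability at most $Ne^{-0.7\tau_j^2}$ under the posterior of $S_j$. By \eqref{eq:row} the same holds under $w_j$.

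\medskip\noindent\emph{Step 2: the last block.}
Without the conditioning in $G_r$, the likelihood and the posterior would be
\[
\hat\Lambda_r=D_r^{-d/2}\exp\Big(\tfrac12\|Y^\circ\|^2(1-D_r^{-1})\Big),\qquad
\mathcal N(zs_r^2Y^\circ,s_r^2I_d),\qquad s_r^2=\frac{r^2}{dD_r}.
\]
Under this posterior the norm has variance at most $r^2/d$ and second moment
\[
r^2\Big(D_r^{-1}+(1-D_r^{-1})\frac{\|Y^\circ\|^2}{dD_r}\Big).
\]
By \eqref{eq:inv} this equals $(1+o(1))r^2$ for $r=r_*$ and every $z$. The same holds for all $r\le r_*$ when $z\le z_0$, because then $D_*-1\le C\Delta n^{-1/2}\log^2n$. In both cases the conditioning event has prior and posterior probability $1-o(1)$. Thus $\Lambda_r=(1+o(1))\hat\Lambda_r$. Furthermore, with $\ell=\log(n+z)$ and for any unit vector $e$,
\begin{equation}\label{eq:tail}
\langle G_r-zs_r^2Y^\circ,e\rangle\le s_r\ell\quad\text{with posterior probability at least }1-2e^{-\ell^2/2}.
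\end{equation}
For all $r$ and $z$ we also have $\Lambda_r\le2\hat\Lambda_r$.

Let $z\le z_0$. Then $\|Y^\circ\|^2=d+O(\sqrt d\log^2n)$, so
\[
|\log\hat\Lambda_r|\le C(D_*-1)\sqrt d\log^2n+Cd(D_*-1)^2=o(1).
\]
Since $s_r\le s_*$, Lemma~\ref{lem:quantile} with $D=4R$ and \eqref{eq:tail} give $\|m^\circ\|\le zs_*^2\|Y^\circ\|+s_*\ell+16Re^{-\ell^2/2}$. Each term is $o(1/z_0)$. In summary,
\begin{equation}\label{eq:hidden}
\Lambda_r=1+o(1),\qquad\|m^\circ\|+zs_*^2\|Y^\circ\|=o(1/z_0)\qquad(z\le z_0).
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{eq:vel} for $z\le z_0$.}
By \eqref{eq:hidden}, $\|y-m\|$ lies in $[0.4,1]$ on the clean clouds and is at most $3R$ on $Q$. Hence
\[
W(C_i)\le Ca^{i-1}F_{<i}E_i\quad(i\le J),\qquad W(C_i)\ge ca^{i-1}F_{<i}E_i\quad(i\le J+1).
\]
Points of $A_i$ vanish in the matrix block of level $i$, where $m$ equals $\lambda_i\theta_iw_i$. If $\tau_i\ge T$, Lemma~\ref{lem:release}(i) therefore gives $\theta_iW(A_i)\le Ca^{i-1}BF_{<i}$.

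Let $j$ be the first incomplete level and put $k=j+1$. If all levels are complete, put $k=J+1$. Levels after $j$ have local time below $T/L$, so \eqref{eq:vel} asserts nothing about them, and $E_k\ge1/L$. For $i<k$ the sum of all weights is at least $W(C_k)/\theta_i$. This yields
\begin{equation}\label{eq:shares}
\omega(C_i)\le\frac{CLE_i}{\prod_{h=i}^{k-1}(aF_h)},\qquad\qquad
\omega(A_i)\le\frac{CLB}{\prod_{h=i}^{k-1}(aF_h)}\quad\text{if }\tau_i\ge T .
\end{equation}
Here $aF_h\ge ae^{\tau_h^2/4}\ge1$ for complete $h$, and $aF_j\ge a/L$. For complete $i$ both bounds are thus at most $CL^3Te^{-\tau_i^2/4}$. Summing over the earlier levels, we obtain
\begin{equation}\label{eq:complete}
1-\theta_i\le e^{-\tau_i^2/8}\qquad\text{for complete }i.
\end{equation}
This proves \eqref{eq:vel} for complete levels.

For level $j$, \eqref{eq:E} and \eqref{eq:shares} give $\omega(C_j)\le CLT^{-1/2}/F_j$ if $\tau_j\ge T/100$, and $\omega(A_j)\le CL^4T^{-1/2}/F_j$ if $\tau_j\ge T$. Together with \eqref{eq:complete}, this proves \eqref{eq:vel} when $\tau_j\ge T/100$.

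It remains to treat $T/L\le\tau_j\le T/100$, where the anchor holds the median. Let $y^*=\sum_{i<j}\lambda_iS_i^*$. We bound $m-y^*$ block by block.
\begin{itemize}
\item A level $i<j$ contributes at most $3M\lambda_i(1-\theta_i+Ne^{-0.7\tau_i^2})\le\lambda_ie^{-\tau_i^2/10}$. Since $\lambda_i=\lambda_j\tau_i/\tau_j\le\kappa\lambda_j\tau_i$, these contributions sum to at most $\kappa\lambda_j$.
\item A level $i\ge j$ contributes at most $2\kappa\lambda_i$, by \eqref{eq:level} and Lemma~\ref{lem:release}(i). These sum to at most $3\kappa\lambda_j$.
\item In the last block, $\|m^\circ\|+1.1/n\le\kappa\lambda_J$ by \eqref{eq:hidden}.
\end{itemize}
Thus the points of $A_j$ with $V_j=y^*$ lie within $5\kappa\lambda_j$ of $m$. They carry at least half of $\int l\,dA_j$, because the earlier levels are locked. Consequently
\[
W(A_j)\ge ca^{j-1}F_{<j}B/\kappa=ca^{j-1}F_{<j}L^2,
\]
and $\omega(C_j)\le W(C_j)/W(A_j)\le C/L\le1/4$.

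\medskip\noindent\emph{Step 4: proof of \eqref{eq:vel} for $z>z_0$.}
Now all levels are complete and $\tau_J\ge\ell\ge\log n$. For $r\le r_*$ put $\varrho=D_*/D_r\in[1,D_*]$. Then
\[
\log\frac{\hat\Lambda_r}{\hat\Lambda_*}=\frac d2\log\varrho-\frac{\|U\|^2}2(\varrho-1)
\le\sqrt d\,(D_*-1)\log^2n\le C\Delta\tau_J^2\log^2n=o(\tau_J^2).
\]
Comparing each clean component with $Q$, we find that the posterior mass of $P$ is at most
\[
CJL\,a^{-J}e^{o(\tau_J^2)}/F_J\le e^{-\tau_J^2/8}\le e^{-\ell^2/8}.
\]
Apply Lemma~\ref{lem:quantile} with $e$ equal to $-N^{-1/2}$ times the indicator of one row of level $J$. This gives $1-\theta_J\le8R\sqrt N\lambda_J^{-1}e^{-\ell^2/8}=o(1)$. Since $\omega(C_j)\le1-\theta_j\le1-\theta_J$, we obtain \eqref{eq:vel}. The same lemma, \eqref{eq:tail} and $s_*\ge1/(n+z)$ also give
\begin{equation}\label{eq:late}
\|m^\circ-zs_*^2Y^\circ\|\le s_*\ell+24Re^{-\ell^2/8}\le2s_*\ell .
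\end{equation}

\medskip\noindent\emph{Step 5: the invariant holds at $\bar z$.}
By \eqref{eq:level} and \eqref{eq:vel}, $\xi_j\le\xi_j(0)+1+\kappa\tau_j/4$ at $\bar z$. Since $F_j>1/L$ before $\bar z$, \eqref{eq:vel} implies the hypothesis of Lemma~\ref{lem:release}(ii). This gives the first and third conditions of \eqref{eq:inv} at $\bar z$. Finally, $dU/dz=(m^\circ-zs_*^2Y^\circ)/\sqrt{D_*}$. With $\sigma=r_*/\sqrt d\ge1/n$, \eqref{eq:hidden} and \eqref{eq:late} give
\[
\|U_{\bar z}-U_0\|\le o(1)+\int_0^\infty\frac{2\sigma\log(n+z)}{1+\sigma^2z^2}\,dz\le C\log n .
\]
So \eqref{eq:inv} holds at $\bar z$, which is a contradiction.
\end{proof}

\ThmUpper*
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\epsilon\le n^{-2}$. Put $\ell=(\log n)^{0.6}$. Let $\mathcal G$ be the set of initial points $x\ne0$ with
\[
\|x\|\le\sqrt n+\ell\qquad\text{and}\qquad\int e^{\langle x,y\rangle^2/4}P(dy)\le e^{\ell^2}.
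\]
Gaussian concentration and Markov's inequality give $\PP(\mathcal G^c)\le3e^{-\ell^2/2}\le\epsilon$. Along a trajectory let
\[
g=\int l\,dP,\qquad\Gamma=\frac{\epsilon}{(1-\epsilon)g}\int l\,dQ,\qquad\zeta=\inf\{z:\Gamma\ge1/n\}.
\]
For $z<\zeta$, Lemma~\ref{lem:quantile} gives $\|m\|\le1+2(\|m\|+1)/n$. Hence $\|m\|\le2$ and $\|Y_z-x\|\le2z$. It therefore suffices to bound $\PP(\mathcal G,\zeta<\infty)$.

\medskip\noindent\emph{A density bound.}
Let $x\in\mathcal G$ and $z<\zeta$. For $\|y\|\le1$ we have $-3z^2\le\log l(y)-z\langle x,y\rangle\le2z^2$. Jensen's inequality gives $|\int\langle x,y\rangle\,dP|\le2\ell$, and then $g\ge e^{-2\ell z-3z^2}$. For $h=10(\ell+z)$, the clean points with $\langle x,y\rangle>h$ have posterior mass at most
\[
\exp\big(2\ell z+5z^2+\ell^2+zh-h^2/4\big)\le e^{-10\ell^2}\le1/n .
\]
Lemma~\ref{lem:quantile} with $e=x/\|x\|$, $\delta=2/n$ and $D=3$ yields $\langle m,x\rangle\le11(\ell+z)$. Hence $\langle m,Y_z\rangle\le11\ell+15z$, and integration gives $\phi(x)\le e^{11\ell z+8z^2}\phi(Y_z)$. Note that $l(b)\phi(Y)=\phi(Y-zb)$. With $G\sim\mathcal N(0,I_n)$, Lemma~\ref{lem:flow} now gives
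\begin{equation}\label{eq:density}
\E\big[l(b);\,\mathcal G,\,z<\zeta\big]\le e^{11\ell z+8z^2}\,\PP\big(\|zb+G\|\le\sqrt n+\ell+2z\big).
\end{equation}

\medskip\noindent\emph{Growth of the odds.}
We have $\frac d{dz}\log l(y)=\langle Y_z+zm,y\rangle-z\|y\|^2$. For $\|b\|\ge5$ it follows that
\[
\frac d{dz}\log\frac{l(b)}g\le\|b\|\big(\|x\|+4z-z\|b\|\big)+\|x\|+5z\le4\sqrt n\,\|b\| .
\]
If $\zeta<\infty$, then $\Gamma$ increases by at least $1/(2n)$ on $[0,\zeta]$. Markov's inequality and \eqref{eq:density} give
\[
\PP(\mathcal G,\zeta<\infty)\le16\,\epsilon n^{3/2}\int\!\!\int_0^\infty\|b\|\,e^{13\ell z+11z^2}\,
\PP\big(\|zb+G\|\le\sqrt n+\ell+2z\big)\,dz\,Q(db).
\]
Substitute $s=z\|b\|n^{-1/4}$, so that $z\le s$ and $\|b\|\,dz=n^{1/4}ds$. The range $s\le10\sqrt\ell$ contributes at most $n^{1/4}e^{C\ell^{3/2}}=n^{1/4+o(1)}$ to the inner integral. For $s>10\sqrt\ell$ we use
\[
\E\|zb+G\|\ge\sqrt{n+s^2\sqrt n}-1\ge\sqrt n-1+\tfrac13s\min(s,n^{1/4}).
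\]
This exceeds $\sqrt n+\ell+2s$ by at least $\frac14s\min(s,n^{1/4})$. By Gaussian concentration the probability is at most $e^{-3\ell s^2}$, so this range contributes at most $n^{1/4}$. Altogether $\PP(\zeta<\infty)\le\epsilon+n^{7/4+o(1)}\epsilon\le n^2\epsilon$.
\end{proof}

\CorSharp*
\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The first claim combines Theorems~\ref{thm:lower} and \ref{thm:upper}. Since $\|m\|\le2R$, we have $\|Z_t\|\le(1-t)\|Z_0\|+2R$, and hence $\limsup_tW_1(\rho_t,P)\le1+\E\limsup_t\|Z_t\|$. This is at most $3n^{1/4}$ if $R<n^{1/4}$, and at most $3+2Rn^2\epsilon$ otherwise. The second claim follows from $W_1(\Pc,P)\ge\epsilon R/2$. For the last claim, choose $0<\delta<1/8$ with $1/4-2\delta>\beta$. Then use Theorem~\ref{thm:lower} and \eqref{eq:W1} with $R=n^{1/4-\delta}$ and $\epsilon=n^{-k-2}$.
\end{proof}

The first auxiliary lemma compares the median with the posterior mean inside one matrix block. We drop the level index. Let $p$ be the row-wise softmax of $\tau H$, that is, $p_{bi}=e^{\tau H_{bi}}/\sum_ke^{\tau H_{bk}}$.

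\begin{lemma}\label{lem:row}
In every row, the matrix $w$ of \eqref{eq:level} satisfies
\begin{equation}\label{eq:row}
w_i\ge e^{\tau(H_i-H_k)}w_k\quad\text{if }H_i\ge H_k,\qquad\qquad w_i\le\frac{\sqrt2\,p_i}{1-p_i}.
\end{equation}
\end{lemma}
\begin{proof}
Let $H_i\ge H_k$, and let $\sigma$ exchange these two coordinates. The target is invariant under $\sigma$. If $m_i<m_k$, then
\[
\int\big(\|y-m\|-\|y-\sigma m\|\big)\,l\,d\Pc
=\int_{y_i>y_k}\big(\|y-m\|-\|y-\sigma m\|\big)\big(l(y)-l(\sigma y)\big)\,d\Pc\ge0 .
\]
This contradicts uniqueness of the median, so $w_i\ge w_k$.

In every component that contains the signal, the row is independent of all other coordinates. Hence $w_i\propto p_i\,h(t_i)$, where $t_i=\|e_i-\theta w\|$ is computed within the row and $h(t)$ is a positive mixture of the functions $(\varrho^2+\lambda^2t^2)^{-1/2}$, $\varrho\ge0$. Thus $h$ is nonincreasing and $th(t)$ is nondecreasing. Since $w_i\ge w_k$ implies $t_i\le t_k$, the first inequality follows.

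For arbitrary $i,k$ we have $t_i\ge1-w_i$ and $t_k\le\sqrt2$, so $h(t_i)/h(t_k)\le\sqrt2/(1-w_i)$. Summing $w_ip_k\le\sqrt2\,p_iw_k/(1-w_i)$ over $k\ne i$ gives the second inequality.
\end{proof}

The second auxiliary lemma shows that the sparse signal stays hidden at first and is then followed until it is resolved. The quantity $F$ and the term \emph{locked} are as in the proof of Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:release}
There are sets $\mathcal G_T\subset\R^{M\times N}$, whose Gaussian measure tends to $1$ as $T\to\infty$, such that the following holds for large $T$. Let $H(0)=x\in\mathcal G_T$ and $H'=\theta w$, where $\theta\in[0,1]$ and the rows of $w$ are probability vectors satisfying \eqref{eq:row}.
\begin{enumerate}
\item[(i)] We have $\|w\|\le\kappa$ for $\tau\le T/100$, and $\|w\|\ge1/2$ for $\tau\ge T$.
\item[(ii)] Let $\bar\tau\ge0$, and suppose that $1-\theta\le\min\{0.1,\,1/F+e^{-L^2T^2/8}\}$ whenever $T\le\tau<\bar\tau$. Then $F(\bar\tau)>1/L$. If $\bar\tau\ge LT$, then $H(\bar\tau)$ is locked.
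\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_\tau$ be the row-wise softmax of $\tau x$. Put
\[
f_b(\tau)=\frac1N\sum_ie^{\tau x_{bi}-\tau^2/2},\qquad u(\tau)=\|q_\tau\|^2,\qquad
X(\tau)=\sum_b\log f_b(\tau)+\int_0^\tau s\,u(s)\,ds .
\]
Let $v(\tau)=e^{\tau^2-T^2}$, define $\tau_+$ by $v(\tau_+)=T^{20}$, and let $\hat\tau=\sqrt L\,T$.

\medskip\noindent\emph{Step 1: monotonicity.}
Assume that $x$ has distinct entries. By \eqref{eq:row}, positive gaps within a row of $H$ never decrease. Hence the entrywise ratio $w(s)/q_s$ is ordered like $x$ in each row. So is $q_\tau/q_s$ for $\tau\ge s$. Chebyshev's association inequality gives
\begin{equation}\label{eq:mono}
\langle q_t,w(s)\rangle\ge\langle q_t,q_s\rangle,\qquad
\langle q_t,q_\tau\rangle\ge\langle q_t,q_s\rangle\qquad(t\ge0,\ \tau\ge s).
\end{equation}
In particular $u$ is nondecreasing. Since $\log F$ is convex in $H$, with gradient $\tau q_\tau$ at $x$, we obtain
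\begin{equation}\label{eq:convex}
\log F(\tau)\ge X(\tau)+\Xi(\tau),\qquad
\Xi(\tau)=\tau\int_0^\tau\theta(s)\langle q_\tau,q_s\rangle\,ds-\int_0^\tau s\,u(s)\,ds .
\end{equation}

\medskip\noindent\emph{Step 2: the good set.}
Let $\mathcal G_T$ consist of all $x$ with the following properties.
\begin{enumerate}
\item[(G1)] The entries are distinct and have absolute value at most $20T$.
\item[(G2)] $0.99\le\langle q_\tau,q_s\rangle e^{T^2-\tau s}\le1.01$ for $s,\tau\le\tau_+$.
\item[(G3)] $|X(\tau)|\le(\log L)^{1/4}\max(1,v(\tau))^{2/3}$ for $\tau\le\tau_+$.
\item[(G4)] $|X(\tau)-X(\tau_+)|\le2T^3u(\tau)^{1/2}$ for $\tau_+\le\tau\le LT$.
\item[(G5)] In every row, $\Psi_0:=-\sum_i\log(1-e^{-\hat\tau g_i})\le400T^2$, where the $g_i$ are the $N-1$ gaps between the maximum and the other entries.
\end{enumerate}
We show that each property has probability tending to $1$. For (G1) this is a union bound over $MN=e^{199T^2}$ entries.

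For (G2), note that
\[
\langle q_\tau,q_s\rangle=\frac{e^{\tau s}}N\sum_b\frac{f_b(\tau+s)}{f_b(\tau)f_b(s)}.
\]
The derivative $f_b'(t)$ is an average of $N$ independent centered variables with fourth moment at most $Ce^{7t^2}$. Hence $\E\sup_{t\le3T}|f_b(t)-1|^4\le CT^4e^{63T^2}N^{-2}$, which tends to zero even after multiplication by $M$. As $2\tau_+\le3T$ and $M/N=e^{-T^2}$, (G2) follows.

For (G3) and (G4), write $\bar u=\E u$ and observe that $X'=\langle x,q_\tau\rangle-\diver_xq_\tau$. In each row the Jacobian of $q_\tau$ is $\tau(\operatorname{diag}q-qq^\top)$, which lies between $0$ and $\tau\operatorname{diag}q$. Gaussian integration by parts gives
\[
\E(X')^2=\E\|q_\tau\|^2+\E\operatorname{tr}\big((D_xq_\tau)^2\big)\le(1+\tau^2)\,\bar u .
\]
Splitting according to whether $f_b\ge1/2$, and using $\PP(f_b<1/2)\le4e^{\tau^2}/N$, we get $\bar u\le8v$. Therefore
\[
\E\int_0^{\tau_+}\frac{|X'|}{\max(1,v)^{2/3}}\,d\tau\le C,\qquad
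\E\int_{\tau_+}^{LT}\frac{|X'|}{\bar u^{1/2}}\,d\tau\le L^2T^2 .
\]
By Markov's inequality the first bound gives (G3). The second gives (G4) once we know that $u\ge\bar u/4$ on $[\tau_+,LT]$. To see this, note that $u$ is a sum of independent variables in $[0,1]$, so $\PP(u<\bar u/2)\le4/\bar u$ at each time. By (G2), $\bar u(\tau_+)\ge T^{20}/2$. Take a union bound over $\tau_+$ and the successive times at which $\bar u$ doubles, and use monotonicity between them. The failure probability is at most $16T^{-20}$.

For (G5), let $\chi(s)=(1-e^{-s})^{-1/2}-1$ and let $\Phi$ be the normal distribution function. Conditioning on the row maximum gives
\[
\E\big[e^{\Psi_0/2};\,\max\le20T\big]
=N\int_{-\infty}^{20T}\phi(t)\Big(\Phi(t)+\int_0^\infty\phi(t-g)\chi(\hat\tau g)\,dg\Big)^{N-1}dt .
\]
Here $\phi(t-g)\le\phi(t)e^{\hat\tau g/2}$. By Mills' inequality the inner integral is thus at most $C\phi(t)/\hat\tau\le\phi(t)/(1+20T)\le1-\Phi(t)$. So the expectation is at most $N$. The probability that (G1) holds and (G5) fails is then at most $MNe^{-200T^2}\to0$.

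\medskip\noindent\emph{Step 3: proof of (i).}
For $\tau\le T/100$ all entries of $H$ have absolute value at most $21T$. Thus $p_i\le e^{0.42T^2}/N$ and, by \eqref{eq:row}, $w_i\le2e^{0.42T^2}/N$. Hence $\|w\|^2\le2e^{-0.58T^2}\le\kappa^2$. For $\tau\ge T$, \eqref{eq:mono} gives $\langle q_T,w\rangle\ge\|q_T\|^2$. So $\|w\|\ge\|q_T\|\ge1/2$ by (G2).

\medskip\noindent\emph{Step 4: the bound on $F$ up to time $LT$.}
We consider times $\tau\le\bar\tau$. For $\tau\le T$, \eqref{eq:convex}, (G2) and (G3) give $\log F\ge-(\log L)^{1/4}-1>-\log L$.

For $T\le\tau\le\tau_+$ we use $\theta\ge0.9$ on $[T,\tau)$ and $e^{\tau T-T^2}\le\sqrt v$. By (G2), $\Xi\ge0.891(v-\sqrt v)-0.505v$. With (G3) this gives
\begin{equation}\label{eq:early}
\log F\ge X+\Xi\ge v/3-C(\log L)^{3/4}>v/3-\log L .
\end{equation}

Now let $\tau_+\le\tau\le LT$, and suppose that $\log F\ge T^{19}$ on $[\tau_+,\tau]$. Then $1-\theta\le2e^{-L^2T^2/8}$ on $[\tau_+,\tau)$. By \eqref{eq:mono} and $u\le M$,
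\[
\Xi(\tau)\ge\Xi(\tau_+)+\int_{\tau_+}^\tau(\tau\theta(s)-s)u(s)\,ds
\ge\Xi(\tau_+)+\int_{\tau_+}^\tau(\tau-s)u(s)\,ds-1 .
\]
By (G1) we have $(\log u)'\le80T$. If $\tau\le\tau_++1/T$, then $2T^3u(\tau)^{1/2}\le CT^{13}$. Otherwise the last integral is at least $cu(\tau)/T^2\ge2T^3u(\tau)^{1/2}-CT^8$. In both cases \eqref{eq:convex}, (G4) and \eqref{eq:early} at $\tau_+$ yield $\log F(\tau)\ge T^{20}/4$. By continuity, the assumption $\log F\ge T^{19}$ therefore holds up to $\min(\bar\tau,LT)$.

\medskip\noindent\emph{Step 5: locking.}
Let $\bar\tau\ge LT$. Fix a row and number its marked entry $1$. Put $g_i=H_1-H_i$ and $\Psi=-\sum_{i\ge2}\log(1-e^{-\tau g_i})\ge0$. By \eqref{eq:row}, $w_1\ge p_1$ and $g_i'\ge\theta p_1(1-e^{-\tau g_i})$. Therefore
\[
\Psi'\le-\tau\theta p_1\sum_{i\ge2}e^{-\tau g_i}=-\tau\theta(1-p_1).
\]
The gaps do not decrease, so $\Psi(\hat\tau)\le400T^2$ by (G5), and $p_1$ is nondecreasing. If $p_1(2\hat\tau)<0.99$, then $\Psi$ would drop by at least $0.01LT^2>400T^2$ on $[\hat\tau,2\hat\tau]$, which is impossible. So $w_1\ge0.99$ from time $2\hat\tau$ on. It follows that, for $i\ge2$,
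\[
H_1(\bar\tau)\ge-20T+0.89(\bar\tau-2\hat\tau)>0.8\bar\tau,\qquad
H_i(\bar\tau)\le20T+2\hat\tau+0.01\bar\tau<0.1\bar\tau .
\]
Thus $H(\bar\tau)$ is locked, and $F(\bar\tau)\ge(e^{0.3\bar\tau^2}/N)^M>1/L$.
\end{proof}

\end{document}
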